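# How Much Joint Prediction Do Decisions Need? Pairs of Actions and a Sharp Order Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

A decision rule that does not know the structure of its environment must obtain that structure from predictions. We determine how rich those predictions have to be. One rule, given only joint predictions about pairs of actions, competes with the best algorithm designed for any convex class of bandit environments, under arbitrary feedback. With predictions of order $\tau$ and small KL error $\epsilon$, its extra regret per step is $\tau^{-1/2}\min\{\tau,\log(1/\epsilon)\}^{-3/2}$, up to logarithmic factors. When there are many actions, no rule does better, even with joint predictions about all of them. For horizon $T$, the necessary and sufficient order is therefore about $T^{1/4}$ for exact predictions and about $T$ for polynomially accurate ones. Predictions about single actions fail at every order.

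## 1 Introduction

An intelligent system can be built in two parts: an agent that predicts outcomes, and a rule that turns predictions into actions. This division is attractive when the agent is a trained network. Such an agent may have absorbed much of the structure of its environment, although nobody can write down its prior or its model class.

Wen et al. (2021) argued that the predictions passed to the rule must be joint. For a Bernoulli bandit with $K$ actions, they considered an agent that predicts $\tau$ outcomes of every action with KL error $\epsilon$. They proved that an approximate Thompson sampling algorithm then has regret at most

$$\sqrt{\tfrac12KT\log K}+\Big(\frac{K}{\sqrt{2\tau}}+\sqrt{2\epsilon}\Big)T .$$

This bound reaches order $\sqrt{KT}$ when $\tau$ is about $KT$. However, regret of order $\sqrt{KT}$ is also available with no predictions at all (Audibert and Bubeck, 2009). The main promise of joint predictions is to let a rule exploit structure that it was never told about. We ask which predictions fulfil this promise.

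Our benchmark is an algorithm that knows a convex model class and has regret at most $\sqrt{\Gamma n}$ at each horizon $n\le T$. We construct a rule that knows neither the prior, nor the class, nor $\Gamma$. Up to factors polylogarithmic in $KT$, its regret is

$$\sqrt{\Gamma T}+T\varphi(\tau,\epsilon),\qquad \varphi(\tau,\epsilon)=\frac{1}{\sqrt{\tau}\,\min\{\tau,\log(1/\epsilon)\}^{3/2}} .$$

We also prove that the second term is unavoidable whenever $K\tau\ge T$. For large action sets, the order needed to match the benchmark is thus as follows, up to logarithmic factors.

| KL error | Necessary and sufficient order |
|---|---|
| $0$ | $T^{1/4}$ |
| $\exp(-T^{\alpha})$, with $0<\alpha\le 1/4$ | $T^{1-3\alpha}$ |
| $T^{-q}$, with fixed $q\ge1$ | $T$ |

Once $\epsilon$ is polynomially small in $KT$, the rule needs predictions about only two actions at a time. Osband et al. (2022) proposed such *dyadic* predictions as a heuristic for evaluating agents. We show that two actions suffice and that one does not.

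Section 2 sets up the problem. Section 3 gives the lower bounds, and Section 4 presents the rule and its regret bound. Sections 5 and 6 cover related work and conclusions. Full proofs are in the appendices.

## 2 Deciding from predictive distributions

### 2.1 Problem formulation

There are $K\ge2$ actions, a horizon $T\ge4$, a finite outcome set $\mathcal Y$, and a known reward function $r:\mathcal Y\to[0,1]$. A *model* $M$ assigns an outcome distribution $M(\cdot|a)$ to each action. Outcomes may carry any information beyond the reward. We write $f_M(a)$ for the mean reward and $f_M^*=\max_a f_M(a)$.

The environment $\mathcal E$ is a model drawn from a prior, and we abbreviate $f=f_{\mathcal E}$ and $f^*=f^*_{\mathcal E}$. At time $t$, action $A_t$ produces $Y_{t+1}\sim\mathcal E(\cdot|A_t)$. We write $H_t$ for the history, including any independent random seeds, and $\mathbb E_t$ for expectation given $H_t$. Let $\bar f_t=\mathbb E_tf$, and define

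$$\mathrm{Regret}(T)=\sum_{t=0}^{T-1}\mathbb E[f^*-f(A_t)] .$$

Throughout, $L=\log(KT)$, and $c,C$ are positive absolute constants whose values may change.

### 2.2 Agents and decision rules

Consider an imaginary table $(\tilde Y_{i,a})$ with $\tau$ rows and $K$ columns. Given $\mathcal E$, its entries are independent of each other and of the history, with $\tilde Y_{i,a}\sim\mathcal E(\cdot|a)$. An *agent of order $\tau$* reports predictions about this table as a function of $H_t$. We distinguish three kinds:

- A **full** agent reports a distribution for the whole table, as in Wen et al. (2021).
- A **dyadic** agent reports a distribution for $(\tilde Y_{1,a},\dots,\tilde Y_{\tau-1,a},\tilde Y_{\tau,b})$, for each pair $(a,b)$.
- A **monadic** agent reports a distribution for each column separately.

The agent is *$\epsilon$-accurate* if, however actions are chosen, each report $\hat P$ at each time $t<T$ satisfies $\mathbb E[\mathbf d_{\rm KL}(\bar P\|\hat P)]\le\epsilon$. Here $\bar P$ is the true distribution of the same entries given $H_t$.

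A *decision rule* chooses $A_t$ from the history and all reports so far. It knows $K,T,\mathcal Y,r,\tau$ and $\epsilon$. It does not know the prior, since a rule with both the prior and the history would need no agent.

### 2.3 The benchmark

Let $\mathcal M$ be a closed convex set of models that contains the support of the prior. Let $R_n(\mathcal M)$ be the minimax expected regret over $n$ steps of an algorithm that knows $\mathcal M$, and define

$$\Gamma=\max\Big\{1,\ \max_{1\le n\le T}R_n(\mathcal M)^2/n\Big\} .$$

If minimax regret grows like $n^\beta$ with $\beta\ge1/2$, then $\sqrt{\Gamma T}$ has the order of $R_T(\mathcal M)$. There are finitely many deterministic policies, so the minimax theorem applies. It shows that under some prior on $\mathcal M$, no rule beats $R_T(\mathcal M)$, whatever the agent reports.

Convex classes include linear bandits, semi-bandits, bandits with graph feedback, and concave reward functions on a grid. For $d$-dimensional linear bandits, for instance, $\Gamma=O(d\log K)$ (Russo and Van Roy, 2016).

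## 3 Predictions that are insufficient

### 3.1 Low-order predictions

Suppose one coin is known to be fair. Many other coins have uncertain biases, but the prior says that only one of them can be better than fair. An algorithm that knows this faces a two-armed bandit. A decision rule must first find the promising coin from the predictions.

Predictions of order $\tau$ reveal only $\tau$ moments of each bias. These moments cannot separate a bias that never exceeds $1/2$ from one that exceeds it by about $1/\tau^2$ with constant probability. Inexact predictions hide an even larger advantage.

**Theorem 3.1.** *Let $K\ge65$, $\tau\ge1$ and $0\le\epsilon\le1/T$. For every decision rule, there are a closed convex class of Bernoulli bandits with $\Gamma\le3$, a prior on it, and an $\epsilon$-accurate full agent of order $\tau$ such that*

$$\mathrm{Regret}(T)\ge c\,T\,\varphi(\tau+T/K,\ \epsilon).$$

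The proof is in Appendix A. When $K\tau\ge T$, the bound has order $T\varphi(\tau,\epsilon)$. In particular, every fixed order gives linear regret when $K\ge T$, even with exact predictions.

### 3.2 Single-action predictions

Now suppose one arm hides a prize. There are many signposts, each pointing to an arm, and the prior says which signpost points to the prize. Viewed individually, all signposts look alike. Identifying the useful one requires a prediction about a signpost and an arm together.

**Proposition 3.2.** *Let $K\ge24T^2$ and $\tau\ge1$. There is a choice of $(\mathcal Y,r)$ such that every decision rule has regret at least $2T/3$ for some prior on a closed convex class with $\Gamma\le72\log K$. This holds both*

1. *with the exact monadic agent of order $\tau$, and*
2. *with some dyadic agent of order $\tau$ that is $16T\log(4T)/K$-accurate.*

The proof is in Appendix B. The second statement shows that, for large action sets, dyadic predictions need an error that is polynomially small in $K$.

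## 4 Relating dyadic predictions to regret

### 4.1 A decision rule

Our rule maintains an upper bound on $\mathbb E_tf^*$, which we call a *certificate*. It favors actions that either earn reward or lower the certificate.

Fix integers $k,s$ with $ks\le\tau-1$ and $k\ge k_0:=\lceil30L\rceil$. Set

$$\delta=\frac1{\lceil k^2\sqrt s\rceil},\qquad \Delta=\frac{k_0^2}{k^2\sqrt s}.$$

For each threshold $v\in\{0,\delta,\dots,1\}$, Lemma C.2 constructs a positive polynomial $g_v$ on $[0,1]$ that is tiny below $v$ and large above $v+\Delta$. It also constructs a statistic $G_v$ of $\tau-1$ outcomes of an action $a$ whose mean given $\mathcal E$ is $g_v(f(a))$. Define

$$w_{t,v}(a)=\mathbb E_t[g_v(f(a))],\qquad S_{t,v}=\sum_a\sqrt{w_{t,v}(a)},\qquad \Psi_t=\min_v\,(v+S_{t,v}).$$

The certificate is $\Psi_t+\Delta$. To look one step ahead, let $\bar M_t=\mathbb E_t\mathcal E$ and $W_{t,v,a}(y|b)=\mathbb E_t[g_v(f(a))\,\mathcal E(y|b)]$, and define

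$$S^+_{t,v}(b)=\sum_{a,y}\sqrt{W_{t,v,a}(y|b)\,\bar M_t(y|b)},\qquad \Psi^+_t(b)=\min_v\,\big(v+S^+_{t,v}(b)\big).$$

By Bayes' rule, $S^+_{t,v}(b)$ is the expected value of $S_{t+1,v}$ if $b$ is played.

Dyadic predictions determine all of these quantities, because $W_{t,v,a}(y|b)$ is the mean of $G_v\mathbf 1\{\tilde Y_{\tau,b}=y\}$. Hats will denote values computed from the agent's reports, with negative estimates of $w$ and $W$ replaced by zero. The term for $a$ in $\hat S^+(b)$ uses the report for $(a,b)$. The estimates $\hat w(a)$ and $\hat f(a)$ use the report for $(a,a)$.

> **Algorithm 1: Certificate descent with parameters $(k,s)$**
>
> When called for the $n$-th time, at time $t$:
> 1. Compute $\hat f_t$, $\hat\Psi_t$ and $\hat\Psi_t^+$ from the dyadic reports.
> 2. Play $A_t\in\arg\max_b\{\hat f_t(b)-\frac n{128}\hat\Psi^+_t(b)\}$.
> 3. Record the charge $X_t=\hat\Psi_t+\Delta-\hat f_t(A_t)$, clipped to $[0,1]$.

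To avoid tuning, the rule keeps $O(L)$ copies of Algorithm 1, with the parameters listed in Appendix C.4. At each time it calls the copy whose total charge is smallest.

### 4.2 Regret bound

**Theorem 4.1.** *Let $\tau\ge1$, and consider either*

- *(a) $\epsilon$-accurate dyadic agents of order $\tau$, with $\epsilon\le(KT)^{-250}$, or*
- *(b) $\epsilon$-accurate full agents of order $\tau$, with $\epsilon\le1/T$.*

*In each case there is one decision rule such that, for every closed convex class, every prior on it and every such agent,*

$$\mathrm{Regret}(T)\le CL^4\Big(\sqrt{\Gamma T}+T\varphi(\tau,\epsilon)\Big).$$

Section 4.3 sketches the proof, and Appendix C gives it in full. We have not optimized the constants. The bound does not depend on the number of outcomes or on the metric entropy of the class.

The first term is the benchmark of Section 2.3. The second is the cost of limited predictions, and it matches Theorem 3.1 when $K\tau\ge T$. Solving $\varphi(\tau,\epsilon)\le T^{-1/2}$ gives the following threshold.

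**Corollary 4.2.** *Let $K\ge\max\{T,65\}$, and consider either setting of Theorem 4.1. Up to factors polylogarithmic in $KT$, the smallest order at which one rule attains regret $\sqrt{\Gamma T}$ on all closed convex classes is*

$$\max\Big\{T^{1/4},\ \frac{T}{\log^3(1/\epsilon)}\Big\}.$$

For full agents with $\epsilon=T^{-q}$ and fixed $q\ge1$, the results also settle the case $K\tau<T$. There Theorem 3.1 gives a lower bound of order $\sqrt{KT}/\log^{3/2}T$. In the worst case, such predictions improve on having no predictions by at most a logarithmic factor.

### 4.3 Proof sketch for Theorem 4.1

Let $v$ minimize $v+S_{t,v}$. Draw $a$ with probability proportional to $\sqrt{w_{t,v}(a)}$, and let $M_a$ be the mean model under the posterior reweighted by $g_v(f(a))$. Convexity gives $M_a\in\mathcal M$. The minimality of $v$ forces these models to be optimistic. Up to $O(\Delta)$, their average value exceeds $\mathbb E_tf^*$ by a constant fraction of the slack

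$$D_t=\Psi_t+\Delta-\mathbb E_tf^* .$$

Since $\mathcal M$ admits a low-regret algorithm, some action either earns nearly this optimistic value or distinguishes the models $M_a$ from $\bar M_t$. In the latter case, $S_{t,v}$ shrinks in expectation by a fraction equal to the average squared Hellinger distance. For the action chosen on the $n$-th call, this yields, up to logarithmic factors,

$$\text{regret}_t+\frac{D_t}{64}\le\frac n{128}\big(D_t-\mathbb E_tD_{t+1}\big)+O\Big(\delta+\frac{\Gamma}{n\delta}+\sqrt{\frac\Gamma T}\Big).$$

After summation by parts, the slack on the left absorbs the first term on the right. The regret is therefore about $T\delta+\Gamma/\delta$.

Finally, $g_v$ is a Chebyshev polynomial of degree $k$ composed with a soft threshold on $s$ outcomes. It amplifies prediction errors by $e^{O(k)}$, so we can afford $k\approx\min\{\tau,\log(1/\epsilon)\}$ and $s\approx\tau/k$. The finest available resolution is then $\delta\approx\varphi(\tau,\epsilon)$.

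## 5 Related work

The closest work is Wen et al. (2021), from which we take the table of imagined outcomes and the accuracy criterion. Appendix C.5 also follows their use of a learning target defined from that table. Cai et al. (2024) bound regret by the log loss of a sequence model that generates outcomes over the whole horizon. Osband et al. (2022) introduced dyadic sampling, supported it experimentally, and showed that monadic evaluation can miss bad agents. These papers do not determine the order needed to compete with an algorithm that knows the model class.

General methods for structured decision problems use other kinds of access. Information-directed sampling uses the posterior over the optimal action (Russo and Van Roy, 2018). Estimation-to-decisions (Foster et al., 2021) and exploration-by-optimization (Lattimore and György, 2021; Foster et al., 2022) solve minimax problems over a known class. Our Lemma C.1 bounds a decision-estimation coefficient by minimax regret, adapting the lower-bound arguments of this literature (Foster et al., 2023).

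Several other ingredients have precedents. Optimistic reweighting appears in K-learning (O'Donoghue, 2021) and Feel-Good Thompson sampling (Zhang, 2022). Lattimore and Szepesvári (2019) use square-root potentials in Bayesian regret analysis. Our choice among copies is regret balancing (Abbasi-Yadkori et al., 2020). Chebyshev polynomials and moment matching are classical tools (Linial and Nisan, 1990; Wu and Yang, 2019), as is trading degree against coefficient size by composition (Servedio et al., 2012).

## 6 Conclusion

Joint predictions about pairs of actions can replace knowledge of a convex model class, at a logarithmic cost in regret. For large action sets, we have determined the order they must have as a function of their accuracy. It is about $T^{1/4}$ when the error is exponentially small, and about $T$ when the error is polynomially small.

The results concern information, and we make no claim of computational efficiency. A nonconvex class is covered only through its convex hull, which can be much harder, as in episodic reinforcement learning. A gap also remains between our bounds when $K\tau<T$ and the error is smaller than every inverse polynomial.

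# Appendices

We write $\mathrm{Ch}_k$ for the Chebyshev polynomial of degree $k$, so that $\mathrm{Ch}_k(\cos\theta)=\cos k\theta$ and $\mathrm{Ch}_k(\cosh\theta)=\cosh k\theta$.

## A Proof for Theorem 3.1

Set

$$m=\Big\lceil\frac{16T}{K-1}\Big\rceil\le\frac T2,\qquad \tau'=\tau+m,\qquad k=\min\{\tau',\lceil\log(1/\epsilon)\rceil\}\ge2,\qquad w=\sqrt{\frac{k}{e^3\tau'}} .$$

**Two distributions of a bias.** Let $x_i=\cos(i\pi/k)$ for $0\le i\le k$, and let $z=1+k^{-2}$. Lagrange interpolation gives weights $\lambda_i$ with $P(z)=\sum_i\lambda_iP(x_i)$ for every polynomial $P$ of degree at most $k$. The sign of $\lambda_i$ is $(-1)^i=\mathrm{Ch}_k(x_i)$. Hence

$$\sum_i\lambda_i=1,\qquad \sum_i|\lambda_i|=\mathrm{Ch}_k(z)\le\cosh\sqrt2<3 .$$

Let $\Lambda=\sum_i\lambda_i^+\le2$. Consider the distribution with mass $\lambda_i^+/\Lambda$ at each $x_i$. Consider also the distribution with mass $\lambda_i^-/\Lambda$ at each $x_i$ and mass $1/\Lambda$ at $z$. Their first $k$ moments agree.

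Map both through $x\mapsto p=\frac12+\frac w4(x-1)$, and then mix each equally with a point mass at $1/2$. Call the results $\nu_0$ and $\nu_1$. Under both, $|2p-1|\le w$. Under $\nu_0$ we have $p\le1/2$. Under $\nu_1$, with probability at least $1/4$,

$$p=\tfrac12+g,\qquad g:=\frac{w}{4k^2}\ge c\,\varphi(\tau+T/K,\epsilon).$$

Let $P_i$ be the distribution of $\tau'$ tosses of a coin with bias drawn from $\nu_i$. Let $\mu_j$ be the difference between the two values of $\mathbb E(2p-1)^j$. Then $\mu_j=0$ for $j\le k$, and $|\mu_j|\le w^j$ for all $j$. Since $P_0\ge2^{-\tau'}/2$ pointwise, Parseval's identity on the Boolean cube gives

$$\mathbf d_{\rm KL}(P_1\|P_0)\le\chi^2(P_1\|P_0)\le2\sum_{j=k+1}^{\tau'}\binom{\tau'}j\mu_j^2\le2\sum_{j=k+1}^{\tau'}e^{-2j}\le\min\Big\{\epsilon,\frac1{128}\Big\}.\tag{1}$$

We used $\binom{\tau'}j\le(e\tau'/k)^j$ for $j>k$. The last sum is empty if $k=\tau'$, and twice the sum is at most $e^{-2k}/3$ in any case.

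**The instance.** Under the *null prior*, arm 1 is fair and the other biases are independent draws from $\nu_0$. Run the rule under this prior with exact reports. Some arm $a^\circ\ne1$ is played at most $T/(K-1)$ times in expectation. It is therefore played more than $m$ times with probability at most $1/16$.

The true prior draws the bias of $a^\circ$ from $\nu_1$ and is otherwise the same. It is supported on the convex class in which arm 1 is fair and every arm except $a^\circ$ has bias at most $1/2$. Exp3 on the two arms $\{1,a^\circ\}$ has regret at most $\sqrt{4n\log2}$ (Lattimore and Szepesvári, 2020, Chapter 11), so $\Gamma\le3$.

The agent reports the null prior's posterior predictions while $a^\circ$ has been played at most $m$ times. Afterwards it reports the true ones.

**Accuracy.** Fix any rule and any time $t$. Generate the outcomes of $a^\circ$ in advance as a list. Stop the run at time $t$, or just before play number $m+1$ of $a^\circ$ if that comes first.

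Consider the stopped history together with entries $m+1,\dots,m+\tau$ of the list. Under both priors, this is the same function of the first $\tau'$ entries and of independent randomness. By data processing and the chain rule, (1) bounds the expected divergence between the conditional distributions of those $\tau$ entries given the stopped history.

If the run was not stopped early, these distributions are the true and reported predictions for column $a^\circ$. The other columns are independent and correctly reported. If the run was stopped early, the report at time $t$ is exact. Thus the agent is $\epsilon$-accurate.

**Regret.** Whether $a^\circ$ is played more than $m$ times depends only on the first $m$ entries of the list and on independent randomness. By (1) and Pinsker's inequality, this event has probability at most $1/8$ under the true prior. So with probability at least $1/8$, arm $a^\circ$ has bias $1/2+g$ and is played at most $T/2$ times. Therefore $\mathrm{Regret}(T)\ge Tg/16$. ∎

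## B Proof for Proposition 3.2

**The instance.** The actions consist of $4T$ signposts and $N=K-4T$ arms. A uniformly random injection assigns an arm to each signpost, and we call the assigned arms *occupied*. Playing a signpost returns the name of its arm.

Under the prior $\nu_j$, the arm assigned to signpost $j$ returns "prize". Other occupied arms return "dud", and all remaining arms return "empty". The reward is one for "prize" and zero otherwise.

**Regret.** Draw $j$ uniformly. Call an arm *fresh* if it has been neither played nor named. Call a round *revealing* if the rule plays signpost $j$ or a fresh occupied arm.

Before the first revealing round, the posterior under $\nu_j$ assigns the unplayed signposts to fresh arms by a uniform injection. The monadic predictions are then the same for every unplayed $j$. For the second statement, let the agent report the average of the exact dyadic predictions under $\nu_{j'}$ over all unplayed $j'$. After a revealing round, let it report the exact predictions.

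In both cases, as long as no round has been revealing, $j$ remains uniform over the unplayed signposts given everything the rule has seen. The next round is then revealing with probability at most

$$\max\Big\{\frac1{3T},\frac{4T}{N-T}\Big\}=\frac1{3T}.$$

With probability at least $2/3$, no round is revealing and the rule earns nothing. Since $f^*=1$, the regret is at least $2T/3$ for some $j$.

**Accuracy.** The averaged report for $(a,b)$ agrees with the true prediction except on outcomes in which $a$ or $b$ is a fresh occupied arm. These outcomes have probability at most $8T/(N-T)\le16T/K$. The likelihood ratio is at most $4T$, because the average includes the true prediction. The divergence is therefore at most $16T\log(4T)/K$.

**The benchmark.** Let $\mathcal M$ be the convex hull of the support of $\nu_j$. Each model in $\mathcal M$ has a probability vector $q$ such that arm $a$ has mean reward $q_a$ and signpost $j$ names $a$ with probability $q_a$.

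Take any prior on $\mathcal M$, and let $A^*$ be an optimal arm. Put

$$\alpha_a=\mathbb P(A^*=a),\qquad m_a=\mathbb E[q_a\mid A^*=a],\qquad \bar q_a=\mathbb Eq_a,\qquad x_a=(\sqrt{m_a}-\sqrt{\bar q_a})_+ .$$

We use $\mathbf d_{\rm KL}(P\|Q)\ge\sum(\sqrt P-\sqrt Q)^2$. It shows that signpost $j$ gives information at least $I_1=\sum_a\alpha_ax_a^2$ about $A^*$. It also shows that an arm drawn from $\alpha$ gives information at least $I_2=\sum_a\alpha_a^2x_a^2$. The expected regret of that arm is

$$R=\sum_a\alpha_a(m_a-\bar q_a)\le\sum_a\alpha_a\big(x_a^2+2x_a\sqrt{\bar q_a}\big)\le I_1+2\sqrt{I_2}.$$

Hence $I_1\ge R/2$ or $I_2\ge R^2/16$.

Play signpost $j$ with probability $R/2$, and otherwise draw an arm from $\alpha$. The regret is at most $3R/2$, and the information is at least $(RI_1+I_2)/2\ge R^2/32$. So the squared regret is at most 72 times the information.

Apply this choice to each successive posterior. The total information is at most $\log K$, so Cauchy–Schwarz bounds the regret over $n$ steps by $\sqrt{72n\log K}$. The minimax theorem gives $\Gamma\le72\log K$. ∎

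## C Proof for Theorem 4.1

Let $h(P,Q)=1-\sum_y\sqrt{P(y)Q(y)}$. We use the following standard facts. The function $\sqrt h$ is a metric. The function $h$ is convex, satisfies data processing, and is subadditive on products. Total variation is at most $\sqrt{2h}$, and $2h\le\mathbf d_{\rm KL}$. Finally, if $P\le BQ$ pointwise, then

$$\mathbf d_{\rm KL}(P\|Q)\le2(2+\log B)\,h(P,Q).\tag{2}$$

This follows from $x\log x-x+1\le(2+\log^+x)(\sqrt x-1)^2$.

For a distribution $p$ over actions, write $f_M(p)=\sum_bp(b)f_M(b)$ and $h_p(M,\bar M)=\sum_bp(b)\,h(M(\cdot|b),\bar M(\cdot|b))$.

### C.1 From minimax regret to a single decision

**Lemma C.1.** *For every $\bar M\in\mathcal M$ and $\gamma>0$, there is a distribution $p$ such that, for all $M\in\mathcal M$,*

$$f_M^*-f_{\bar M}(p)\le\gamma\,h_p(M,\bar M)+\rho(\gamma),\qquad \rho(\gamma):=C\Big(\frac{L^2\Gamma}\gamma+L\sqrt{\frac\Gamma T}\Big).$$

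*Proof.* Let $\ell=2+\log T$ and $G=f_M^*-f_{\bar M}^*$. For $n\le T$, run a minimax algorithm for $n$ steps on $\bar M$, and let $p_n$ be its expected action frequencies. Then $f^*_{\bar M}-f_{\bar M}(p_n)\le\sqrt{\Gamma/n}$. We first show that

$$G\ge7\sqrt{\Gamma/n}\quad\Longrightarrow\quad h_{p_n}(M,\bar M)\ge\frac1{16\ell n}.\tag{3}$$

Let $M'=(1-1/T)M+\bar M/T\in\mathcal M$, so that $f^*_{M'}\ge f^*_{\bar M}+6\sqrt{\Gamma/n}$. Under any model, the average realized reward is within $1/\sqrt n$ of the average mean reward with probability at least $3/4$, by Chebyshev's inequality. Under $M'$, the average regret is at most $4\sqrt{\Gamma/n}$ with probability at least $3/4$, by Markov's inequality.

Consider the event that the average realized reward is at least $f^*_{\bar M}+1/\sqrt n$. It has probability at most $1/4$ under $\bar M$ and at least $1/2$ under $M'$. Pinsker's inequality, the chain rule, (2) and convexity give

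$$\tfrac18\le n\sum_bp_n(b)\,\mathbf d_{\rm KL}\big(\bar M(\cdot|b)\,\|\,M'(\cdot|b)\big)\le2\ell n\,h_{p_n}(M,\bar M),$$

which proves (3).

Let $J\ge0$ be the largest integer with $4^J\le T$ and $448\ell\sqrt\Gamma\,2^J\le\gamma$. If there is none, then $\rho(\gamma)\ge1$ and the lemma is trivial. Otherwise, let $p$ put weight $2^{j-J-1}$ on $p_{4^j}$ for $0\le j\le J$, and the remaining weight on an optimal action of $\bar M$. Then

$$f^*_{\bar M}-f_{\bar M}(p)\le(J+1)\sqrt\Gamma\,2^{-J-1}.$$

Suppose $G\ge7\sqrt\Gamma\,2^{-J}$, and take the smallest $j$ with $G\ge7\sqrt\Gamma\,2^{-j}$. Since $G\le1$, we have $j\ge1$ and $G<14\sqrt\Gamma\,2^{-j}$. By (3),

$$h_p(M,\bar M)\ge\frac{2^{-j-J}}{32\ell}\ge\frac G{448\ell\sqrt\Gamma\,2^J}\ge\frac G\gamma .$$

So in all cases $f_M^*-f_{\bar M}(p)\le\gamma h_p(M,\bar M)+(J+8)\sqrt\Gamma\,2^{-J}$. The lemma follows because $J+8\le CL$ and $2^{-J}\le\max\{2/\sqrt T,\ 896\ell\sqrt\Gamma/\gamma\}$. ∎

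### C.2 The polynomials

Fix $(k,s)$ as in Section 4.1, with $k^2\sqrt s\le\sqrt T$. Let $\eta=1/(48K^2T^2)$, so that

$$K\sqrt{3\eta}=\frac1{4T}\le\delta^2 .\tag{4}$$

**Lemma C.2.** *There are polynomials $g_v$, positive on $[0,1]$, such that for all $x\in[0,1]$:*

1. *$g_v(x)\le3\eta$ if $x\le v$, and $g_v(x)\ge64^2$ if $x\ge v+\Delta$;*
2. *$g_{v-\delta}(x)\le2g_v(x)$ if $v>0$;*
3. *$g_{v'}(x)\le3\eta+g_v(x)\mathbf 1\{x>v'\}$ if $v'\ge v$.*

*Moreover, there is a function $G_v$ of $ks$ outcomes, with $|G_v|\le4^k$, whose mean is $g_v(x)$ whenever the outcomes are i.i.d. with mean reward $x$.*

*Proof.* For $u\in\mathbb R$, let $\sigma_u(y)$ be $\sqrt s(y-u)/4$ clipped to $[-1,1]$. Let $F(u,x)=\mathbb E\,\sigma_u(N/s)$, where $N\sim\mathrm{Bin}(s,x)$. With $N'\sim\mathrm{Bin}(s-1,x)$,

$$\partial_xF=s\,\mathbb E\Big[\sigma_u\Big(\frac{N'+1}s\Big)-\sigma_u\Big(\frac{N'}s\Big)\Big],\qquad -\partial_uF=\frac{\sqrt s}4\,\mathbb P\Big(\Big|\frac Ns-u\Big|<\frac4{\sqrt s}\Big),$$

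the latter for almost every $u$. Both quantities lie in $[0,\sqrt s/4]$. By Chebyshev's inequality, each binomial is within $\sqrt s$ of its mean with probability at least $3/4$. Hence both quantities are at least $3\sqrt s/16$ when $|x-u|\le2/\sqrt s$.

Since $|F(v,v)|\le1/8$, there is a unique $u(v)$ with $F(u(v),v)=0$, and $|u(v)-v|\le1/\sqrt s$. The derivative bounds give $0\le u(v)-u(v-\delta)\le4\delta/3$. Define $\psi_v(x)=F(u(v),x)\in[-1,1]$. This polynomial is nondecreasing on $[0,1]$, vanishes at $v$, and satisfies

$$0\le\psi_{v-\delta}-\psi_v\le\frac{\sqrt s\,\delta}3\le\frac1{3k^2},\qquad \psi_v(x)\ge\frac3{16}\Big(\frac{k_0}k\Big)^2\ \text{ for }x\ge v+\Delta .$$

The second bound uses $\Delta\le1/\sqrt s$. Now set

$$g_v=\eta\,\big(2+\mathrm{Ch}_k(1+\psi_v)\big).$$

For $x\le v$, we have $1+\psi_v(x)\in[0,1]$, so $\eta\le g_v(x)\le3\eta$. For $x\ge v+\Delta$, the inequality $\mathrm{Ch}_k(1+z)\ge\frac12(1+\sqrt{2z})^k$ gives

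$$g_v(x)\ge\tfrac12\eta\,e^{k_0/3}\ge(KT)^8/96\ge64^2 .$$

This proves property 1.

On $[0,2]$ we have $|\mathrm{Ch}_k'|\le k^2(2+\mathrm{Ch}_k)$. On $[0,1]$ this follows from $|\sin k\theta|\le k|\sin\theta|$, and on $[1,2]$ from $\tanh k\theta\le k\sinh\theta$. Hence $g_{v-\delta}\le e^{1/3}g_v$, which proves property 2. Property 3 follows from property 1 when $x\le v'$, and from $0\le\psi_{v'}(x)\le\psi_v(x)$ when $x>v'$.

To construct $G_v$, round each reward $r(Y)$ to a Bernoulli variable with that mean, and average over the rounding. This expresses $\psi_v(x)$ as the mean of a $[-1,1]$-valued function of $s$ outcomes. Products over disjoint groups of outcomes do the same for $\psi_v(x)^i$, for each $i\le k$.

All roots of $\mathrm{Ch}_k(1+z)$ are negative, so its coefficients are nonnegative. They sum to $\mathrm{Ch}_k(2)\le4^k$. Substituting the products for the powers of $z$ gives an unbiased statistic with $|G_v|\le\eta(2+4^k)\le4^k$. ∎

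### C.3 One step of certificate descent

Recall that $D_t=\Psi_t+\Delta-\mathbb E_tf^*$. By Cauchy–Schwarz, $S^+_{t,v}(b)\le S_{t,v}$. So if $A_t$ is determined by $H_t$, then $\mathbb E_t\Psi_{t+1}\le\Psi_t^+(A_t)\le\Psi_t$. Consequently,

$$D_t-\mathbb E_tD_{t+1}\ge\Psi_t-\Psi^+_t(A_t)\ge0 .\tag{5}$$

**Lemma C.3.** *We have $D_t\ge0$. For every $\lambda>0$, some action $b$ satisfies*

$$\mathbb E_tf^*-\bar f_t(b)+\frac{D_t}{64}\le\lambda\big(\Psi_t-\Psi_t^+(b)\big)+3\Delta+\rho(\lambda\delta).$$

*Proof.* We drop the subscript $t$ except on $\mathbb E_t$. Let $v$ attain the minimum in $\Psi$, and write $S=S_v$ and $w=w_v$. By property 1, the posterior probability of $f(a)\ge v+\Delta$ is at most $\min\{1,w(a)/64^2\}\le\sqrt{w(a)}/64$. A union bound gives

$$\mathbb E_tf^*\le v+\Delta+S/64,\tag{6}$$

so $D\ge0$.

If $v>0$, then minimality and property 2 give $S+\delta\le S_{v-\delta}\le2S$, so $S\ge\delta$. Therefore $S<\delta$ implies $v=0$. In that case $\mathbb E_tf^*+D=S+\Delta\le2\Delta$, and every $b$ works. From now on, assume $S\ge\delta$.

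Let $\pi(a)=\sqrt{w(a)}/S$. Let $Q_a$ be the posterior reweighted by $g_v(f(a))/w(a)$, and let $M_a=\mathbb E_{Q_a}\mathcal E\in\mathcal M$. Since $W_{v,a}=w(a)M_a$,

$$S_v^+(b)=S(1-h_b),\qquad h_b:=\sum_a\pi(a)\,h\big(M_a(\cdot|b),\bar M(\cdot|b)\big).$$

Hence $\Psi-\Psi^+(b)\ge\delta h_b$. Let $U=\sum_a\pi(a)f_{M_a}(a)$. Apply Lemma C.1 with $\gamma=\lambda\delta$, average over $a\sim\pi$, and take the best action in the support of $p$. This gives an action $b$ with

$$U-\bar f(b)\le\lambda\big(\Psi-\Psi^+(b)\big)+\rho(\lambda\delta).\tag{7}$$

We next show that

$$U\ge v+S/32-2\delta .\tag{8}$$

Let $Q$ be the distribution of $x=f(a)$ when $a\sim\pi$ and $\mathcal E\sim Q_a$. Its mean is $U$. By property 1 and (4),

$$Q(x\le v)\le\sum_a\frac{\sqrt{w(a)}}S\min\Big\{1,\frac{3\eta}{w(a)}\Big\}\le\frac{K\sqrt{3\eta}}S\le\delta .$$

Thus $U\ge v-\delta$, which proves (8) when $S\le8\delta$.

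Suppose $S>8\delta$. Comparison with the threshold 1 gives $v+S\le1+\delta^2$, so $v+S/2<1$. There is therefore a grid point $v'\in[v+S/2,\ v+S/2+\delta)$. Minimality of $v$, property 3, (4) and Jensen's inequality give

$$\frac S2-\delta\le S_{v'}\le\delta+S\sqrt{Q(x>v')} .$$

Hence $Q(x>v')\ge1/16$, and $U\ge v+\frac1{16}\cdot\frac S2-\delta$. This proves (8).

Finally, let $Z=v+\Delta+S/64-\mathbb E_tf^*$, which is nonnegative by (6). Then $D\le Z+S$. By (8),

$$D/64\le Z+S/64\le U-\mathbb E_tf^*+3\Delta .$$

Adding (7) proves the lemma. ∎

### C.4 Proof of part (a)

**The copies.** Let $k_1=\min\{\tau-1,\lfloor\frac18\log(1/\epsilon)\rfloor\}$. If $k_1\ge k_0$, consider the sequence of pairs

$$(k_0,1),\ (k_0+1,1),\ \dots,\ (k_1,1),\ (k_1,2),\ \dots,\ \big(k_1,\lfloor(\tau-1)/k_1\rfloor\big).$$

Along it, $k^2\sqrt s$ starts at $k_0^2$, grows by a factor of at most two per step, and ends above $c/\varphi(\tau,\epsilon)$. Discard the pairs with $k^2\sqrt s>\sqrt T$. Among the rest, keep one pair for each interval $[2^i,2^{i+1})$ that contains a value of $k^2\sqrt s$. This leaves at most $CL$ copies. If there are none, the rule acts arbitrarily.

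Put $\delta_*=\max\{\sqrt{\Gamma/T},\varphi(\tau,\epsilon)\}$. If $k_0^2\delta_*\ge1$, the theorem follows from $\mathrm{Regret}(T)\le T$. Otherwise $\tau>k_0$, because $\varphi(\tau,\epsilon)\ge\tau^{-2}$. Also $\log(1/\epsilon)\ge250L\ge8k_0$, so $k_1\ge k_0$. Since $k_0^2<1/\delta_*\le\sqrt T$, some copy has $c\delta_*\le\delta\le C\delta_*$. Fix this copy, and let $\chi_t$ indicate that it is called at time $t$.

Charges lie in $[0,1]$, and the copy with the smallest total is always called. The totals therefore never differ by more than one, so

$$\sum_tX_t\le CL\Big(1+\sum_t\chi_tX_t\Big).\tag{9}$$

**Prediction errors.** Let $d_{ab}$ be the total variation error of the report for $(a,b)$ at time $t$. Since $|G_v|\le4^k$, the estimates of $w(a)$ and $W_a(\cdot|b)$ have $\ell_1$ errors at most $2\cdot4^kd_{aa}$ and $2\cdot4^kd_{ab}$. By $(\sqrt x-\sqrt y)^2\le|x-y|$ and Cauchy–Schwarz, the term for $a$ in $S^+(b)$ is then estimated to within $3\cdot2^k\sqrt{d_{ab}}$.

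Let $e_t$ be the largest error in any $\hat f_t(b)$, $\hat\Psi_t$ or $\hat\Psi_t^+(b)$, over all copies. Then $e_t\le3\cdot2^{k_1}\sum_{a,b}\sqrt{d_{ab}}$. Pinsker's and Jensen's inequalities give

$$\mathbb Ee_t\le3K^2\,2^{k_1}\epsilon^{1/4}\le3K^2\epsilon^{1/8}\le T^{-3}.$$

Let $r_t=\mathbb E_tf^*-\bar f_t(A_t)\in[0,1]$. Every copy's exact certificate is at least $\mathbb E_tf^*$, so $r_t\le X_t+2e_t$ at all times. When the fixed copy is called, we also have $X_t\le r_t+D_t+2e_t$.

**Summation.** Let $n_t=\sum_{i\le t}\chi_i$, which is determined by $H_t$. When $\chi_t=1$, the action $A_t$ maximizes $\bar f_t(b)-\frac{n_t}{128}\Psi_t^+(b)$ to within $4Te_t$. Lemma C.3 and (5) then give

$$r_t+\frac{D_t}{64}\le\frac{n_t}{128}(D_t-\mathbb E_tD_{t+1})+3\Delta+\rho\Big(\frac{n_t\delta}{128}\Big)+4Te_t .$$

Inequality (5) holds at every time, whichever copy is called. So summation by parts and $D_T\ge0$ give

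$$\mathbb E\sum_t\chi_tn_t(D_t-\mathbb E_tD_{t+1})\le\mathbb E\sum_tn_t(D_t-D_{t+1})\le\mathbb E\sum_t\chi_tD_t .$$

Combining the last two displays, and using $\Delta\le CL^2\delta$,

$$\mathbb E\sum_t\chi_t\Big(r_t+\frac{D_t}{128}\Big)\le3T\Delta+\sum_{n=1}^T\rho\Big(\frac{n\delta}{128}\Big)+1\le C\Big(L^2T\delta+\frac{L^3\Gamma}\delta+L\sqrt{\Gamma T}\Big).$$

The right side is at most $CL^3T\delta_*$. Hence $\mathbb E\sum_t\chi_tX_t\le CL^3T\delta_*$. By (9), $\mathrm{Regret}(T)=\mathbb E\sum_tr_t\le CL^4T\delta_*$. ∎

### C.5 Proof of part (b)

If $\epsilon\le(KT)^{-250}$, apply part (a) to the dyadic marginals of the reports. If $\tau=1$, then $\varphi=1$ and the bound is trivial. So assume $\tau\ge2$ and $\log(1/\epsilon)<250L$. In this case $\tau^{-1/2}\le CL^{3/2}\varphi(\tau,\epsilon)$.

**The rule.** Let $\tilde r_a$ be the average reward in the first $\tau-1$ rows of column $a$, and let $\tilde A=\min\arg\max_a\tilde r_a$. Put $V_t=\mathbb E_t\max_a\tilde r_a$. Jensen's inequality and Hoeffding's maximal inequality give

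$$\mathbb E_tf^*\le V_t\le\mathbb E_tf(\tilde A)+\sqrt{L/\tau}.$$

Let $h_t(b)$ be the value of $h$ between the distribution of $(\tilde A,\tilde Y_{\tau,b})$ given $H_t$ and the product of its marginals.

The rule keeps one copy for each power of two $\gamma\in[1,T]$, and calls the copy with the smallest total charge. Copy $\gamma$ plays a maximizer of $\hat f_t(b)+2\gamma\hat h_t(b)$. Its charge $X_t$ is $\hat V_t-\hat f_t(A_t)$, clipped to $[0,1]$. Inequality (9) holds for each copy, as before.

**Prediction errors.** Now let $e_t^2$ be the value of $h$ between the true and reported distributions of the table, so that $\mathbb Ee_t^2\le1/(2T)$. The errors in $\hat V_t$ and $\hat f_t$ are at most $\sqrt2e_t$, so $r_t\le X_t+3e_t$.

By the triangle inequality, the square roots of $h_t(b)$ and $\hat h_t(b)$ differ by at most $3e_t$. Each of these two quantities is therefore at most twice the other plus $18e_t^2$.

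**Summation.** Apply Lemma C.1 with $\bar M=\bar M_t$. Average it over the models $\mathbb E_t[\mathcal E\mid\tilde A=a]\in\mathcal M$, weighted by the posterior of $\tilde A$. This gives an action $b$ with

$$\mathbb E_tf(\tilde A)\le\bar f_t(b)+\gamma h_t(b)+\rho(\gamma).$$

Comparing $A_t$ with $b$ shows that, whenever copy $\gamma$ is called,

$$X_t\le\rho(\gamma)+\sqrt{L/\tau}+4\gamma h_t(A_t)+3e_t+54\gamma e_t^2 .$$

Given $H_t$, the mutual information between $\tilde A$ and $Y_{t+1}$ is at least $2h_t(A_t)$. By the chain rule, $\sum_t\mathbb Eh_t(A_t)\le\frac12\log K$.

Since $1\le\Gamma\le T$, some copy has $\gamma$ within a factor of two of $\sqrt{\Gamma T}$. Its expected total charge is at most $C(L^2\sqrt{\Gamma T}+T\sqrt{L/\tau})$. Then (9) gives

$$\mathrm{Regret}(T)\le CL^3\big(\sqrt{\Gamma T}+T\varphi(\tau,\epsilon)\big).\qquad∎$$
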